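# Learning Cost-optimal Sequential Testing Policies under Eventual Positivity: A Minimax Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential testing policies can be learned from retrospective records by weighting each acquisition path by its inverse probability. With many candidate tests, most paths are rare even when every individual test is common. We ask what can be learned if one assumes only *eventual positivity*: at every point of every patient's work-up, each remaining test has probability at least $\varepsilon$ of being ordered at some later time. We assume sequential missingness at random, a recorded test order and a bounded loss.

For a known acquisition mechanism and $2^D$ candidate policies that order at most $k$ tests each, we determine the minimax regret from $n$ records in the worst case over the number of available tests. Up to constants depending on $\varepsilon$, and once $n\ge k^{(1-\varepsilon)/\varepsilon}D$, it is
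$$\big(k^{(1-\varepsilon)/\varepsilon}D/n\big)^{\min(\varepsilon,1/2)},$$
with an additional square-root logarithmic factor at $\varepsilon=1/2$. The rate is attained by a doubly robust estimator that weights only the decision to stop. For $\varepsilon\le1/2$, root-$n$ learning is therefore impossible uniformly in the number of tests, although the mechanism is known and every patient receives every test with probability at least $\varepsilon$. We also determine the dependence on the number of tests up to logarithmic factors.

## 1 Introduction

A diagnostic work-up is a sequence of choices about which test to order next and when to stop. Health records preserve these choices, but they contain results only for the tests that were ordered. Anyone who wants to learn a cheaper protocol from such records must rely on variation in past practice. It matters how much variation is needed, and of what kind.

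Zhou et al. (2026) address this problem with COST-Q, which combines backward Q-learning with weights specific to each acquisition path. They develop the theory for two optional tests and note that the method extends to $M>2$ tests. Their positivity condition requires every admissible action to have probability at least $\underline c$. With $M$ tests this forces $\underline c\le1/(M+1)$. Moreover, under any mechanism, some ordered sequence of $k$ tests is followed with probability at most $(M-k)!/M!$. Path-specific weights can thus be of order $M^k$ even if half of the patients receive each test.

A test result, however, is the same whenever it is obtained. A record in which the right tests were ordered late, or in a different order, still shows what a proposed policy would have done. This suggests a weaker requirement, that no test ever becomes unlikely to be ordered *eventually*. Is that enough, and what is the best achievable regret?

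Several lines of work bear on this question. The sequential mechanism is the randomized monotone missingness process of Robins and Gill (1997), here with the order observed. Robins et al. (2008) and von Kleist et al. (2025) use the absence of a direct effect of testing to improve efficiency and relax positivity. The static version of von Kleist et al. (2023) has no recorded order, and its basic model lets missingness depend on always-observed features. Rezvan et al. (2026) give sample size bounds, exponential in the testing budget, for the different model of independently erased features. We are not aware of earlier rates under eventual positivity.

A second line concerns weak overlap. Inverse weights with polynomial tails lead to slow rates (Khan and Tamer, 2010). Mehrabi and Wager (2024) assume such a tail and show that truncated doubly robust estimators have three regimes: root-$n$, root-$n$ with a logarithm, and a slower power. Our truncation calculation is of that kind. Here, though, the tail must be derived. It is also not evident that it is a real obstacle, since the probability of observing the needed tests is bounded below. The difficulty is that this probability depends on results that were never obtained, and so cannot be computed from the record. Thompson (1990) met the same difficulty in adaptive cluster sampling, where modified unbiased estimators overcome it.

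In this paper we show that the difficulty can be overcome, uniformly in $M$, exactly when $\varepsilon>1/2$. We first reduce the problem to monotone dropout and show that eventual positivity forces a polynomial tail on the dropout weights. This gives regret bounds that are polynomial in $k$ and free of $M$. We then construct mechanisms under which no estimator does better. Finally, we show that a bound on the odds of stopping, which is implied by the condition of Zhou et al., restores the root-$n$ rate for every $\varepsilon$. All proofs are in the Supplementary Material.

## 2 Method

We describe the data and the target, and then an estimator that uses only the stopping probabilities.

### 2.1 Problem setup

The full data are $Z=(X_0,X_1,\dots,X_M,Y)$, with an unrestricted law $P$ on a product space. The baseline block $X_0$ and the outcome $Y$ are always observed, and $X_1,\dots,X_M$ are optional test blocks. After $t$ tests the history is
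$$H_t=(X_0,S_1,X_{S_1},\dots,S_t,X_{S_t}).$$
The clinician then chooses $S_{t+1}$, which is either an untested index or the action $0$ of stopping. Let $N$ be the number of tests performed and $R=\{S_1,\dots,S_N\}$. We observe $n$ independent copies of the record $O=(H_N,Y)$.

**Assumption 1 (Sequential MAR).** There is a mechanism $\pi$ such that $\Pr(S_{t+1}=a\mid H_t,Z)=\pi(a\mid H_t)$ whenever the history $H_t$ is reached.

We write $\Pr_z$ and $\mathbb E_z$ for probability and expectation given $Z=z$. Both are determined by $\pi$.

### 2.2 Policies and regret

A policy $d$ is a deterministic rule that orders tests adaptively, stops, and predicts $Y$. Let $A_d(z)$ be the set of tests it orders for patient $z$. Let $\mathcal E_d(z)$ be its prediction loss plus the cost of those tests, and let $\mathcal V(d)=\mathbb E\,\mathcal E_d(Z)$.

Throughout, $\Pi$ is a class of at most $2^D$ policies, where $D\ge1$ is an integer. For some $1\le k\le M$, every $d\in\Pi$ satisfies
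$$|A_d(z)|\le k,\qquad 0\le\mathcal E_d(z)\le1\qquad\text{for all }z .$$
The regret of a selected policy $\widehat d\in\Pi$ is $\mathfrak R(\widehat d)=\mathcal V(\widehat d)-\min_{d\in\Pi}\mathcal V(d)$.

By running $d$ on a history, we can tell whether that history contains $A_d(Z)$. If it does, then $\mathcal E_d(Z)$ is known from the history and $Y$.

### 2.3 Estimation strategy

#### 2.3.1 From acquisition paths to monotone dropout

Suppose that the clinician never stops with certainty while tests remain. Assumption 2 below guarantees this. Given $Z$, generate a complete latent sequence $H_0,\dots,H_M$ by ordering test $j$ at history $h$ with probability $\pi(j\mid h)/\{1-\pi(0\mid h)\}$. With an independent uniform variable $U$ on $(0,1)$, put
$$G_t=\prod_{u<t}\{1-\pi(0\mid H_u)\},\qquad N=\max\{t\le M:G_t\ge U\}.\tag{1}$$
Multiplying the probabilities along a path shows that $(H_N,Y)$ has the law of the observed record. Each record is therefore a censored version of a complete one, and only the censoring needs correction.

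For a set $A$ of tests, let $T_A$ be the first $t$ at which the latent history contains $A$. Write $T_d=T_{A_d(Z)}$.

#### 2.3.2 Pseudo-outcomes and policy selection

The estimator has two nuisance components, which are fixed in advance or fitted on independent data. In the latter case all results are conditional on the fit.

- **Stopping model.** An estimate $\widehat\pi(0\mid h)$ gives $\widehat G_t$ through (1). No model for the choice among tests is required.
- **Loss model.** A function $Q_t=Q_d(H_t,Y)\in[0,1]$ estimates $Q_t^*=\mathbb E\{\mathcal E_d(Z)\mid H_t,Y\}$. We require $Q_t=\mathcal E_d(Z)$ for $t\ge T_d$, when the loss is known. Before that time it is arbitrary.

For a clipping level $B\ge1$, define
$$W_t=B\wedge\widehat G_t^{-1},\qquad \Phi_d=Q_0+\sum_{t=1}^NW_t\,(Q_t-Q_{t-1}).\tag{2}$$
This is the augmented estimator for monotone missingness (Robins et al., 1994; Bang and Robins, 2005), applied along each patient's own test order. We let $\widehat{\mathcal V}(d)$ be the sample mean of $\Phi_d$ and let $\widehat d$ minimize $\widehat{\mathcal V}$ over $\Pi$.

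## 3 Theoretical Analysis

We first bound the error of the estimator and then show that its rate is optimal. Both parts use the following condition.

**Assumption 2 (Eventual positivity).** There is $\varepsilon\in(0,1)$ such that, for every $z$, every history $h$ reached with positive probability under $\Pr_z$, and every test $j$ absent from $h$,
$$\Pr_z(j\in R\mid h\text{ is reached})\ge\varepsilon .$$

Set
$$\kappa=(1-\varepsilon)/\varepsilon .$$
The constants $c,C>0$, and those implicit in $\asymp$, depend only on $\varepsilon$ unless a subscript says otherwise.

Assumption 2 allows individual actions to have probability zero. A basic example is the *uniform mechanism*. When $i$ tests remain, it orders each with probability $1/(i+\kappa)$ and stops with probability $\kappa/(i+\kappa)$. It satisfies Assumption 2 with equality for every $M$.

**Proposition 1 (Tail of the stopping weights).** *Under Assumptions 1 and 2, for every $z$, every set $A$ of at most $k$ tests and every $g>0$,*
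$$\Pr_z(G_{T_A}<g)\le e\,k\,g^{1/\kappa}.$$
*Consequently, $\Pr_z(A\subseteq R)\ge\frac12(2ek)^{-\kappa}$.*

A condition on single tests thus gives joint coverage that decays only polynomially in $k$.

For estimated stopping probabilities, we assume that for some $\Lambda\ge1$,
$$\chi_t:=G_t/\widehat G_t\in[\Lambda^{-1},\Lambda]\qquad(0\le t\le M).\tag{3}$$

**Proposition 2 (Double robustness).** *Under Assumptions 1 and 2 and condition (3), with $\omega_t=G_tW_t$,*
$$\mathbb E\Phi_d-\mathcal V(d)=\mathbb E\sum_{t<M}(\omega_t-\omega_{t+1})(Q_t-Q_t^*).$$
*The bias is zero if $Q=Q^*$. It is also zero if $\widehat G=G$ and $B=\infty$.*

This is the usual remainder identity for monotone dropout, written in the form we need.

### 3.1 Error and regret bounds

For $0<\delta\le1$, define
$$\rho(\delta)=\begin{cases}\delta^{1/2},&\varepsilon>1/2,\\ \{\delta\log(e/\delta)\}^{1/2},&\varepsilon=1/2,\\ \delta^{\varepsilon},&\varepsilon<1/2,\end{cases}$$
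and let $\rho(\delta)=1$ for $\delta>1$. Write $\nu=n/D$, and define
$$\Psi(\nu,M)=\rho(k^\kappa/s)\,(s/\nu)^{1/2},\qquad\text{where } s=\nu\wedge M^\kappa .$$
Table 1 lists its values. The change at $\nu=M^\kappa$ reflects Proposition 1, which guarantees a fraction of order at least $M^{-\kappa}$ of complete records.

**Table 1.** The rate $\Psi(\nu,M)$. It equals $1$ when $\nu\le k^\kappa$.

| | $k^\kappa\le\nu\le M^\kappa$ | $\nu\ge M^\kappa$ |
|---|---|---|
| $\varepsilon>1/2$ | $(k^\kappa/\nu)^{1/2}$ | $(k^\kappa/\nu)^{1/2}$ |
| $\varepsilon=1/2$ | $\{k\log(e\nu/k)/\nu\}^{1/2}$ | $\{k\log(eM/k)/\nu\}^{1/2}$ |
| $\varepsilon<1/2$ | $k^{1-\varepsilon}\nu^{-\varepsilon}$ | $(k/M)^{1-\varepsilon}(M^\kappa/\nu)^{1/2}$ |

**Theorem 1 (Upper bounds).** *Suppose Assumptions 1 and 2 hold.*

*(a) Suppose that $\nu\ge k^\kappa$ and that (3) holds. With $B=(k\nu)^{1-\varepsilon}$,*
$$\mathbb E\max_{d\in\Pi}|\widehat{\mathcal V}(d)-\mathcal V(d)|\le C_\Lambda\,\rho(k^\kappa/\nu)+\max_{d\in\Pi}\mathbb E\sum_{t<M}|\chi_t-\chi_{t+1}|\,|Q_t-Q_t^*| .$$

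*(b) If $\pi$ is known, then for every $\nu$ there is an estimator of $\mathcal V$ whose expected maximal error over $\Pi$ is at most $C\,\Psi(\nu,M)$.*

*In both cases, the policy that minimizes the estimated value has expected regret at most twice the bound.*

The last term in (a) is a sum of products of nuisance errors, because
$$|\chi_t-\chi_{t+1}|=\chi_t\,\frac{|\widehat\pi(0\mid H_t)-\pi(0\mid H_t)|}{1-\widehat\pi(0\mid H_t)} .$$
It vanishes when either model is correct. For $\nu>M^\kappa$, the estimator in (b) uses complete records to remove the clipping bias. That step uses all of $\pi$.

### 3.2 Minimax optimality

Define the minimax regret
$$\mathfrak M(n,D,k,M)=\sup_{\pi,\Pi}\ \inf_{\widehat d}\ \sup_P\ \mathbb E\,\mathfrak R(\widehat d).$$
The outer supremum runs over sample spaces, losses and policy classes as in Section 2.2, and over mechanisms satisfying Assumptions 1 and 2. The learner knows all of these. Only $P$ is unknown.

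**Theorem 2 (Lower bound).** *There is $c_0\in(0,1/2]$, depending only on $\varepsilon$, such that with*
$$M_-=\max\{k,\ c_0M/\log^2(eM)\},$$
*we have, for all $n,D\ge1$ and $1\le k\le M$,*
$$\mathfrak M(n,D,k,M)\ge c\,\Psi(n/D,M_-).$$
*There are also a known mechanism satisfying Assumptions 1 and 2 and a single policy ordering $k$ tests for which every estimator of the value has worst-case mean absolute error at least $c\,\Psi(n,M_-)$.*

**Corollary 1 (Minimax rate).** *For all $n,D,k\ge1$,*
$$\sup_{M\ge k}\mathfrak M(n,D,k,M)\asymp\rho(k^\kappa D/n).$$
*For each $M$, the minimax regret equals $\Psi(n/D,M)$ up to a factor $C\log^\kappa(eM)$. It does so up to a constant factor if $\varepsilon>1/2$ or $n/D\le M_-^\kappa$.*

For example, take $\varepsilon=1/4$ and a policy that orders one test. Every patient has at least a one-in-four chance of receiving that test, and the clinician's rule is known exactly. With enough other tests available, the value of the policy still cannot be estimated faster than $n^{-1/4}$ in the worst case.

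**Remark 1.** The slow rate does not come from a shortage of usable records. Suppose an oracle supplied each patient's inclusion probability $\Pr_Z\{A_d(Z)\subseteq R\}$. By Proposition 1, inverse weighting would then have variance at most $Ck^\kappa/n$, for every $\varepsilon$. Theorem 2 measures the loss from being unable to compute this probability.

**Remark 2.** Assumption 2 conditions on unobserved results. Its averaged form, $\Pr(j\in R\mid h\text{ is reached})\ge\varepsilon$, involves only the observed law. Under that form, Theorem 1(a) holds with $k$ taken as a bound on the number of distinct tests that appear anywhere in a policy. The proof is the same, with $A$ equal to that fixed set and no conditioning on $Z$. The policies in Theorem 2 use only $k$ distinct tests, so this rate is again optimal uniformly in $M$.

### 3.3 From eventual positivity to positivity of actions

The threshold disappears if each remaining test competes with stopping at every step:
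$$\pi(0\mid h)\le\kappa\,\pi(j\mid h)\qquad\text{for every }h\text{ and every untested }j.\tag{4}$$
Condition (4) implies Assumption 2, since the first action in $\{0,j\}$ is $j$ with probability at least $\varepsilon$. It holds with $\varepsilon=\underline c$ when every action has probability at least $\underline c$. Unlike that condition, it can hold with the same $\varepsilon$ for all $M$.

Let $\pi(A\mid h)$ be the total probability of the untested members of $A$, and put
$$w_A=\mathbb I(A\subseteq R)\prod_{t<N:\ S_{t+1}\in A}\left\{1+\frac{\pi(0\mid H_t)}{\pi(A\mid H_t)}\right\}.$$

**Theorem 3 (Bounded stopping odds).** *Under Assumption 1 and condition (4), for every $z$ and every set $A$ of at most $k$ tests,*
$$\mathbb E_zw_A=1,\qquad 0\le w_A\le\prod_{i=1}^k(1+\kappa/i)\asymp k^\kappa .$$
*If the supremum defining $\mathfrak M$ is restricted to mechanisms satisfying (4), the minimax regret is of order $1\wedge(k^\kappa D/n)^{1/2}$, for every $\varepsilon\in(0,1)$ and every $M\ge k$.*

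## 4 Discussion and Conclusion

Retrospective records need not follow a policy's test order to be useful for learning it. Under eventual positivity, a model for stopping is enough to obtain regret that is polynomial in the testing budget and free of the number of available tests. When $\varepsilon>1/2$, the rate is the same as under the stronger condition (4). When $\varepsilon\le1/2$ and tests are numerous, it is strictly slower in the worst case, even if the whole mechanism is known.

This has a consequence for study design. A protocol that gives each test a fair chance of being ordered may still yield records that are hard to reweight. Condition (4) prevents this. It can be enforced by sometimes replacing a decision to stop with a randomly chosen remaining test, at the price of more testing.

The results have several limitations. Assumption 2 implies that at least $\varepsilon M$ tests are ordered on average, so a moderate $\varepsilon$ describes test-rich records. Our constants are not uniform in $\varepsilon$, and the clipping level uses its value. We treat finite policy classes and do not address the computation of $\widehat d$. The mechanisms in the lower bound are artificial and depend on $n$. They show what the assumptions can guarantee, and we have not examined how often slow rates occur in clinical data. For $\varepsilon\le1/2$ and $n/D>M_-^\kappa$, a logarithmic gap in $M$ remains.

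## Supplementary Material

### S.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The argument adapts the stopping-time proof of reverse Hölder inequalities (Muckenhoupt, 1972; Gehring, 1973). The bound is trivial for $g>1$.

Fix $z$ and a test $j$, and let $T=T_{\{j\}}$. By (1), Assumption 2 says that
$$\mathbb E_z(G_T\mid H_t)\ge\varepsilon G_t\quad\text{on }\{t<T\}.$$
Let $F(g)=\Pr_z(G_T<g)$ for $0<g\le1$. The events
$$\{t<T,\ G_{t+1}<g\le G_t\},\qquad 0\le t<M,$$
partition $\{G_T<g\}$. The $t$th event is determined by $H_t$, because $G_{t+1}$ is. Summing over these events gives
$$\mathbb E_z\{G_T\,\mathbb I(G_T<g)\}\ge\varepsilon gF(g).$$
Hence
$$I(g):=\int_0^gF(v)\,dv=\mathbb E_z(g-G_T)_+\le(1-\varepsilon)\,gF(g).$$

Since $1/(1-\varepsilon)=1+1/\kappa$, the locally absolutely continuous function $g^{-1-1/\kappa}I(g)$ has a nonnegative derivative almost everywhere on $(0,1]$. As $I(1)\le1-\varepsilon$, we get $I(g)\le(1-\varepsilon)g^{1+1/\kappa}$.

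For $g\le\varepsilon$, the interval $[g,g/\varepsilon]$ has length $\kappa g$, so
$$\kappa g\,F(g)\le I(g/\varepsilon)\le(1-\varepsilon)(g/\varepsilon)^{1+1/\kappa}.$$
Thus $F(g)\le(g/\varepsilon)^{1/\kappa}$, which also holds trivially for $g>\varepsilon$. Now $\varepsilon^{-1/\kappa}=(1+\kappa)^{1/\kappa}\le e$, and a union bound over $j\in A$ proves the first claim.

For the second claim, use $\Pr_z(A\subseteq R)=\mathbb E_zG_{T_A}$ and take $g=(2ek)^{-\kappa}$. ∎

**Proof of Proposition 2.** We have $\Pr(N\ge t\mid Z,H_M)=G_t$, $\omega_0=1$ and $Q_M=\mathcal E_d(Z)$. Summation by parts gives
$$\mathbb E(\Phi_d\mid Z,H_M)=Q_0+\sum_{t=1}^M\omega_t(Q_t-Q_{t-1})=\mathcal E_d(Z)+\sum_{t<M}(\omega_t-\omega_{t+1})\{Q_t-\mathcal E_d(Z)\}.\tag{5}$$
The factor $\omega_t-\omega_{t+1}$ is a bounded function of $H_t$. Conditioning the $t$th term on $(H_t,Y)$ proves the identity. If $\widehat G=G$ and $B=\infty$, every $\omega_t$ equals $1$. ∎

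### S.2 Proof of Theorem 1

We use the following consequence of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). If at most $2^D$ functions of the record are bounded in absolute value by $b$ and have second moments at most $v$, then the expected maximal deviation of their sample means from their expectations is at most
$$C\{(v/\nu)^{1/2}+b/\nu\}.\tag{6}$$

*Moments.* Let $s\ge k^\kappa$, $\delta=k^\kappa/s$ and $B=(ks)^{1-\varepsilon}$. Then
$$B=s\delta^\varepsilon=k^\kappa\delta^{\varepsilon-1},\qquad kB^{-1/\kappa}=\delta^\varepsilon\le\rho(\delta).$$
The sum in (2) can be stopped at $J=N\wedge T_d$. Since $W_0=1$,
$$\Phi_d=W_JQ_J-\sum_{t<J}(W_{t+1}-W_t)Q_t .$$
The weights are nondecreasing, so both $W_JQ_J$ and the sum lie in $[0,W_J]$. Therefore
$$|\Phi_d|\le B,\qquad |\Phi_d|\le\Lambda\min(U^{-1},B,G_{T_d}^{-1}).$$
For $w\ge1$ we have $\int_0^1(u^{-1}\wedge w)^2du\le2w$. Proposition 1 with $A=A_d(z)$ now gives
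$$\mathbb E_z\Phi_d^2\le2\Lambda^2\int_0^B\Pr_z(G_{T_d}^{-1}>w)\,dw\le2\Lambda^2k^\kappa\Big(1+e\int_1^{\delta^{\varepsilon-1}}v^{-1/\kappa}dv\Big)\le C\Lambda^2s\,\rho(\delta)^2.\tag{7}$$
For the last step, the expression in parentheses is $O(1)$ if $\kappa<1$, $O(\log(e/\delta))$ if $\kappa=1$, and $O(\delta^{2\varepsilon-1})$ if $\kappa>1$.

*Part (a).* Take $s=\nu$. By (6) and (7), the stochastic error is at most $C_\Lambda\rho(\delta)$.

For the bias, write $\omega_t=\chi_t\beta_t$, where $\beta_t=1\wedge B\widehat G_t$ is nonincreasing and $\beta_0=1$. Then
$$\omega_t-\omega_{t+1}=\beta_{t+1}(\chi_t-\chi_{t+1})+\chi_t(\beta_t-\beta_{t+1}).$$
Insert this in Proposition 2. The first part is bounded by the product term in the theorem. Since $Q_t=Q_t^*$ for $t\ge T_d$, the second part contributes at most
$$\Lambda\,\mathbb E(1-\beta_{T_d})\le\Lambda\Pr(G_{T_d}<\Lambda/B)\le e\Lambda^{1+1/\kappa}\delta^\varepsilon .$$

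*Part (b).* Use $\widehat G=G$ and any admissible $Q$. If $\nu<k^\kappa$, the constant estimator $0$ suffices. If $k^\kappa\le\nu\le M^\kappa$, apply (a).

If $\nu>M^\kappa$, take $s=M^\kappa$. The function $r_d(z)=\mathcal E_d(z)-\mathbb E_z\Phi_d$ is known, because $\pi$ is. By (5) and Proposition 1,
$$|r_d(z)|\le\Pr_z(G_{T_d}<1/B)\le e\delta^\varepsilon .$$
Proposition 1 applied to all $M$ tests gives $\Pr_z(N=M)\ge c/s$. A complete record reveals $Z$, so we can compute
$$\Phi_d+\mathbb I(N=M)\,\frac{r_d(Z)}{\Pr_Z(N=M)} .$$
This variable is unbiased for $\mathcal V(d)$. It is bounded by $Cs\rho(\delta)$ and has second moment at most $Cs\rho(\delta)^2$. Since $s<\nu$, the bound (6) is at most $C\rho(\delta)(s/\nu)^{1/2}$.

Finally, the regret of a minimizer of the estimated value is at most twice the maximal estimation error. ∎

### S.3 Two populations with nearly the same records

For mass functions $f,f'$, define Le Cam's divergence
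$$\mathrm{LC}(f,f')=\sum\frac{(f-f')^2}{f+f'} .$$
It is an $f$-divergence, so discarding part of an observation cannot increase it.

Call tests $1,\dots,k$ the *targets* and the other tests *auxiliary*. The targets and $Y$ will be binary. With $\oplus$ denoting addition modulo two, put
$$\zeta=Y\oplus X_1\oplus\dots\oplus X_k .$$

**Lemma S1.** *Let $c_0$ be small enough, and let $m\in[k,M_-]$ be real. Put $s=m^\kappa$ and $\delta=k^\kappa/s$. There are a mechanism satisfying Assumptions 1 and 2 and two laws $P^\pm$ on a finite product space with the following properties. The outcome $Y$ is uniform under both laws, and*
$$P^\pm(\zeta=1)=\tfrac14\pm\Delta,\qquad\Delta\ge c\,\rho(\delta),\qquad\mathrm{LC}(f^+,f^-)\le C/s,$$
*where $f^\pm$ are the laws of one record.*

**Proof.** In all cases, $X_1,\dots,X_k$ are independent uniform bits, independent of the pair consisting of $\zeta$ and the auxiliary results. The outcome is $Y=\zeta\oplus X_1\oplus\dots\oplus X_k$. Consequently, $Y$ together with any proper subset of the targets is uniform and independent of that pair.

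Under the uniform mechanism with $i$ targets untested, the next action that is either a target or a stop is a target with probability $i/(i+\kappa)$. We will use
$$\prod_{i=1}^k\frac{i}{i+\kappa}\le\alpha:=\prod_{i=2}^k\frac{i}{i+\kappa}\le Ck^{-\kappa}.$$

**The case $\kappa<1$ or $m=k$.** Use the uniform mechanism, constant auxiliary results, and $\Delta=\sqrt\delta/8=\rho(\delta)/8$. A record that misses a target has the same probability under both laws. The other records have total probability at most $\alpha$ under each law and satisfy $|f^+-f^-|\le4\Delta(f^++f^-)$. Hence $\mathrm{LC}(f^+,f^-)\le32\alpha\Delta^2\le C/s$.

**The case $\kappa\ge1$ and $k<m\le c_0M/\log^2(eM)$.** The idea is to let randomly chosen panels of auxiliary tests decide when the last target is ordered. The record will not show what the other panels would have decided. Let $q$ be the least odd integer that is at least $5+\kappa\log m$, and set
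$$L=1+\lfloor q\varepsilon\log(1/\delta)\rfloor,\qquad\theta=1-\frac1q,\qquad p=\frac q{q+\kappa}.$$
Then $L\le2q^2$. Expanding the logarithms shows that, uniformly for $0\le t\le L$,
$$\theta^t\asymp e^{-t/q},\qquad p^t\asymp e^{-\kappa t/q},\qquad e^{-L/q}\asymp\delta^\varepsilon,\qquad p^L\asymp\delta^{1-\varepsilon}.\tag{8}$$
Also $p\le q/(q+1)\le\sqrt\theta$.

*Step 1: The mechanism.* Take a graph consisting of two disjoint cycles of length $q$. A uniformly chosen edge contains any given vertex with probability $1/q$. Under every two-colouring of the vertices, that edge is monochromatic with probability at least $1/q$, because each odd cycle has a monochromatic edge.

For $t=1,\dots,L$, let $\phi_t$ map the auxiliary tests onto the $2q$ vertices. These maps are chosen in Step 5. Call $\phi_t^{-1}(v)$ the *cell* $(t,v)$. Each auxiliary test reports $L$ bits. The *colour* of cell $(t,v)$ is the sum modulo two of the $t$th bits of its members.

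The clinician proceeds in three stages.

1. Follow the uniform mechanism until it stops or exactly one target is untested. If $k=1$, this stage is empty.
2. Play rounds $t=1,2,\dots$. At the start of a round, stop with probability $1-p$. Otherwise draw a uniform edge $\{v,v'\}$ and order all untested members of cells $(t,v)$ and $(t,v')$, in index order and without stopping. If the two colours agree, or if $t=L$, order the last target and go to stage 3.
3. Follow the uniform mechanism until the work-up ends.

Every decision uses only earlier results and random numbers independent of $Z$. Thus Assumption 1 holds.

To check Assumption 2, fix any $z$. We show by backward induction over the clinician's internal states that each untested test is eventually ordered with probability at least $\varepsilon$. At a uniform step with $i$ tests remaining, this probability is at least
$$\frac{1+(i-1)\varepsilon}{i+\kappa}=\varepsilon .$$
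In a round that is played, each untested test is ordered with probability at least $1/q$, by the two properties of the graph. So at the start of a round the probability is at least
$$p\Big\{\frac1q+\Big(1-\frac1q\Big)\varepsilon\Big\}=\frac{1+(q-1)\varepsilon}{q+\kappa}=\varepsilon .$$
Inside a round there is no stopping, so the test is either ordered or still untested at the next state of one of these two kinds. Averaging over the internal states compatible with a history gives Assumption 2.

*Step 2: The time of the last target.* Let $g_t=\theta^{(L-t)/2}$. Let $T\in\{1,\dots,L\}$ have hazard
$$\lambda_t=(1+g_t)/q\quad(t<L),\qquad\lambda_L=1 .$$
For $a\in(0,1/4]$ to be chosen, put $b_t=ap^{L-t}$, so that $b_t\le ag_t$. Define two joint laws of $(T,\zeta)$, with this same marginal for $T$, by
$$\Pr{}^\pm(\zeta=1\mid T=t)=(1\pm b_t)/4 .$$

Let $\lambda_t^{\pm,\zeta}$ be the hazard of $T$ given $\zeta$. We claim that
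$$\lambda_t^{\pm,\zeta}\ge1/q.\tag{9}$$
At $t=L$ the hazard is $1$. Since every $\lambda_u\ge1/q$, comparison with a geometric variable gives
$$\mathbb E(g_T\mid T\ge t)\le g_t\sum_{i\ge0}(1-\theta)\theta^{i/2}\le2g_t .$$
For $t<L$, Bayes' rule then gives, for some $\sigma\in\{\pm1,\pm1/3\}$,
$$\lambda_t^{\pm,\zeta}=\lambda_t\,\frac{1+\sigma b_t}{1+\sigma\,\mathbb E(b_T\mid T\ge t)}\ge\frac1q\cdot\frac{(1+g_t)(1-ag_t)}{1+2ag_t}\ge\frac1q .$$
The last inequality uses $g_t\le1$ and $a\le1/4$. This proves (9).

We now choose $a$. For $u<L$ we have $\lambda_u\le2/5$, and
$$\sum_{u<L}g_u\le2q,\qquad\sum_{u<L}\lambda_u^2\le8 .$$
The inequality $1-x\ge e^{-x-x^2}$ on $[0,1/2]$ therefore yields $\Pr(T\ge t)\ge ce^{-t/q}$. Put $\Sigma=\mathbb E\,p^{L-T}$ and use (8).

- If $\kappa>1$, the atom at $L$ gives $\Sigma\ge c\delta^\varepsilon$, and hence $p^{-L}\Sigma\ge c\delta^{2\varepsilon-1}$.
- If $\kappa=1$, each $t<L$ contributes at least $c/q$ to $p^{-L}\Sigma=\mathbb E\,p^{-T}$, and the atom at $L$ contributes at least $c$. Hence $p^{-L}\Sigma\ge c\log(e/\delta)$ and $\Sigma\ge c\delta^{1/2}\log(e/\delta)$.

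In both cases there is $c_1>0$ with $\Sigma\ge c_1\rho(\delta)$ and $p^{-L}\Sigma\ge c_1\rho(\delta)^2/\delta$. Take $a=c_1\rho(\delta)/(4\Sigma)\le1/4$. Then
$$\Delta=\tfrac14\mathbb E\,b_T=\frac{c_1\rho(\delta)}{16},\qquad\mathbb E(p^Tb_T^2)=a^2p^L\Sigma\le\frac{c_1\delta}{16}.\tag{10}$$

*Step 3: The populations.* Under $P^\pm$, draw $\zeta$ with mean $1/4\pm\Delta$. Given $\zeta$, draw independent colourings of the graph for $t=1,\dots,L$. Each is drawn from a mixture of two distributions:

- the uniform distribution on colourings with exactly one monochromatic edge in each cycle;
- the uniform distribution on colourings that are constant on each cycle.

A fixed edge is monochromatic with probability $1/q$ under the first and $1$ under the second. By (9), the mixing weights can be chosen to make this probability $\lambda_t^{\pm,\zeta}$. Both distributions are invariant under exchanging the two colours.

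Given the colours, draw the bits in each cell uniformly subject to their prescribed sum, independently across cells. This is additive secret sharing (see Karnin et al., 1983). Any proper subset of a cell's bits is uniform, whatever the colour of the cell.

Imagine that the clinician draws all $L$ edges in advance. The first round whose edge is monochromatic, together with $\zeta$, then has the law of $(T,\zeta)$ in Step 2. This pair is independent of the edges and of the clinician's other random numbers. From now on $T$ denotes that round.

*Step 4: The likelihood.* Enlarge the record by revealing the edges of the rounds played. This cannot decrease the divergence, and we keep the notation $f^\pm$. Call a cell $(t,v)$ *opened* if round $t$ was played and its edge contains $v$. Call a record *good* if every unopened cell has an untested member, and *bad* otherwise.

The probability of an enlarged record is the product of a factor from the mechanism and the probability of the recorded results. The first factor is the same under $P^+$ and $P^-$. In a good record, the recorded bits of the unopened cells are uniform given $\zeta$ and all colours, so they also contribute a common factor. The bits of an opened cell are uniform given its colour. Given $\zeta$, the two colours seen in a played round $t$ have probability $\lambda_t^{\pm,\zeta}/2$ if they agree and $(1-\lambda_t^{\pm,\zeta})/2$ if they differ.

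Up to a factor common to both laws, a good record therefore has the following probability.

- If it misses a target and $K$ rounds were played, we sum over $\zeta$ and obtain $\Pr(T>K)$. So $f^+=f^-$.
- If the last target was ordered in round $t$, the record reveals $\zeta$ and we obtain $\Pr^\pm(T=t,\zeta)$. So $|f^+-f^-|\le b_t(f^++f^-)$.

Under either law, the last target is ordered in round $t$ with probability $\alpha p^t\Pr(T=t)$. Whether a record is bad depends only on $T$, the maps and the clinician's random numbers, so $\Pr(\text{bad})$ is also the same under both laws. By (10),
$$\mathrm{LC}(f^+,f^-)\le2\alpha\,\mathbb E(p^Tb_T^2)+2\Pr(\text{bad})\le C/s+2\Pr(\text{bad}).\tag{11}$$

*Step 5: Choice of the cells.* The number $\Pr(\text{bad})$ makes sense for arbitrary maps $\phi_t$, onto or not, if we draw $T$ directly and end stage 2 at round $T$. We bound its average when all the values $\phi_t(j)$ are independent uniform vertices.

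Represent the mechanism in continuous time. Give each test an independent exponential alarm of rate $1$ that runs only during stages 1 and 3. Let each round last $\tau=\kappa^{-1}\log(1/p)$ and take effect at its end. Stop the work-up at an independent exponential time $\xi$ of rate $\kappa$. By memorylessness, this reproduces the mechanism.

Let $K$ be the number of rounds played. Let $\Theta$ be the time spent in stages 1 and 3, where stage 3 is counted up to $\xi$ even if no tests remain. Both are determined by $\xi$, $T$ and the alarms of the targets, and $\Theta+K\tau\le\xi$.

Condition on these variables and on the edges, and fix an unopened cell. Each auxiliary test, independently of the others, belongs to this cell and remains untested with probability at least
$$\frac{e^{-\Theta}\theta^K}{2q}\ge\frac{c\,e^{-\xi}}q .$$
Here we used $\theta^K\asymp p^{K/\kappa}=e^{-K\tau}$, from (8). There are $2qL$ cells, and $\Pr(\xi>\log m)=1/s$. The average of $\Pr(\text{bad})$ is thus at most $1/s+\eta$, where
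$$\eta=2qL\exp\{-c(M-k)/(qm)\}.$$
Taking $c\le1/2$, the same $\eta$ bounds the probability that some cell is empty.

We have $k\le M/2$ and $m\le c_0M/\log^2(eM)$. Both $q$ and $\log(4qLs)$ are at most $C\log(eM)$, with $C$ independent of $c_0$. For small enough $c_0$, it follows that $\eta\le1/(2s)\le1/2$. Conditional on all cells being nonempty, the average of $\Pr(\text{bad})$ is then at most $3/s$. Fix onto maps that attain this bound. Equations (10) and (11) complete the proof. ∎

### S.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Apply Lemma S1 with $m$ equal to the point of $[k,M_-]$ nearest to $\nu^{1/\kappa}$. For a small constant $c_2\in(0,1]$, let
$$u=c_2\min\{1,(s/\nu)^{1/2}\},\qquad P_u^\pm=\frac{1+u}2P^\pm+\frac{1-u}2P^\mp .$$
Then $P_u^\pm(\zeta=1)=1/4\pm u\Delta$. If $\nu\ge k^\kappa$, we have $s=\nu\wedge M_-^\kappa$. Otherwise $\delta=1$ and $u=c_2$. In either case,
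$$u\Delta\ge c\,\Psi(\nu,M_-).$$
Mixing multiplies $f^+-f^-$ by $u$ and preserves $f^++f^-$. The divergence between the two record laws is therefore at most $Cu^2/s\le Cc_2^2/\nu$.

Let $X_0$ be uniform on $D$ strata. For $v\in\{+,-\}^D$, give stratum $i$ the law $P_u^{v_i}$, and use the same mechanism in every stratum. Let a misclassification cost $1/2$ and each target cost $1/(8k)$. The class $\Pi$ consists of the $2^D$ policies that make one of two choices in each stratum:

- stop and predict $0$, with expected loss $1/4$;
- order the targets and predict $X_1\oplus\dots\oplus X_k$, with expected loss $1/4\pm u\Delta/2$.

Each wrong choice adds $u\Delta/(2D)$ to the regret.

If $v$ and $v'$ differ in one stratum, their record laws have divergence at most $Cc_2^2/(\nu D)=Cc_2^2/n$. The squared Hellinger distance $\sum(\sqrt f-\sqrt{f'})^2$ is at most $\mathrm{LC}(f,f')$. It is subadditive over independent records and bounds the squared total variation distance (Tsybakov, 2009, Section 2.4). For small $c_2$, the two samples are therefore within total variation distance $1/2$.

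We finish with Assouad's argument. For uniformly distributed $v$, any learner makes the wrong choice in each stratum with probability at least $1/4$. Its average regret is thus at least $u\Delta/8$.

For evaluation, take $D=1$ and the policy that orders the targets. Its two possible values differ by $u\Delta$, while the samples are within total variation distance $1/2$. Under one of the two laws, any estimator errs by at least $u\Delta/2$ with probability at least $1/4$. ∎

**Proof of Corollary 1.** Theorem 1(a) with $\widehat G=G$ gives the upper bound uniformly in $M$, the case $\nu<k^\kappa$ being trivial. Theorem 2 gives the matching lower bound once $M_-^\kappa\ge\nu$.

For fixed $M$, use Theorem 1(b). Since $\rho$ is nondecreasing,
$$\frac{\Psi(\nu,M)}{\Psi(\nu,M_-)}\le(M/M_-)^{\kappa/2}\le C\log^\kappa(eM).$$
The ratio equals $1$ if $\varepsilon>1/2$ or $\nu\le M_-^\kappa$. ∎

### S.5 Proof of Theorem 3

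Fix $z$ and $A$. To each step taken before $A$ is complete, assign a factor. It is $0$ if the clinician stops, $1+\pi(0\mid h)/\pi(A\mid h)$ if a member of $A$ is ordered, and $1$ otherwise. This factor has conditional mean one. That remains true when $\pi(A\mid h)=0$, because (4) then forces $\pi(0\mid h)=0$.

The product of the factors is $w_A$, so $\mathbb E_zw_A=1$. When $i$ members of $A$ are untested, (4) gives $\pi(0\mid h)\le(\kappa/i)\,\pi(A\mid h)$. This proves the bound on $w_A$.

The variable $w_{A_d(Z)}\mathcal E_d(Z)$ can be computed from the record, since it is zero unless $d$ can be run to completion on it. It is unbiased for $\mathcal V(d)$, and both its maximum and its second moment are at most $Ck^\kappa$. Inequality (6) gives the regret bound for $\nu\ge k^\kappa$. For smaller $\nu$ the bound is trivial.

For the lower bound, note that the uniform mechanism satisfies (4). The calculation in the first case of Lemma S1 gives $\Delta=\sqrt\delta/8$ and $\mathrm{LC}(f^+,f^-)\le C/s$ for every $\kappa$ and every $s\ge k^\kappa$. Take $s=\nu\vee k^\kappa$ and $u=c_2$, and repeat the argument of S.4. ∎
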